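# Barvinok's formula, initial forms and the optimal value of an integer program

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the integer program $\mathbf P\to\max\{c'x \mid Ax\le b;\ x\in\mathbf Z^n\}$ over a rational polyhedron that has a vertex and may be unbounded. Suppose that $\mathbf P$ is feasible with finite optimal value, and that $c$ is orthogonal to no exponent in the denominators of Barvinok's formula. A theorem of Lasserre then recovers the optimal value from that formula as a limit, and gives an explicit upper bound with a test for its exactness. We give a short algebraic proof: we clear the denominators and compute the initial form of the numerator in two ways.

*Keywords:* Integer programming; generating functions; initial forms.

## 1 Introduction

Given $A\in\mathbf Z^{m\times n}$, $b\in\mathbf Q^m$ and $c\in\mathbf R^n$, we study the integer program

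$$\mathbf P\to\quad p^*:=\max\{c'x\mid Ax\le b;\quad x\in\mathbf Z^n\}.\tag{1.1}$$

When $n$ is fixed, Barvinok's algorithm [1, 2] writes the generating function of the feasible points as a short sum of rational functions. Lasserre [7, Theor. 3.1] showed how to extract $p^*$ from this sum, provided that $\mathbf P$ is feasible, $p^*$ is finite and $c$ is generic. Namely, $p^*$ is the exponential growth rate of the sum along the curve $z=\mathrm e^{rc}$. It is at most an explicit number $\rho^*$, and it equals $\rho^*$ if a certain sum of signs is nonzero.

We know of two earlier arguments. The one in [7] identifies the rational function with the generating series at $z=\mathrm e^{rc}$, obtains the maximum as a limit of $\ell^r$-norms, and then finds an asymptotic equivalent of each summand. The other underlies the *digging algorithm* of De Loera, Haws, Hemmecke, Huggins and Yoshida [5], [9, §3.2]. It expands each summand as a product of geometric series and identifies the total with the generating series; see also Xin, Zhang and Zhang [8, §6]. For a polytope, both identifications are routine. For an unbounded polyhedron they need a further argument, because finiteness of $p^*$ alone does not make the series converge at $\mathrm e^{rc}$.

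In this paper:

- We prove Lasserre's theorem, under its original hypotheses, by multiplying by the denominators instead of expanding their inverses. Both parts of the theorem are then read from a single Laurent polynomial. No norm limit, geometric series or convergence at $\mathrm e^{rc}$ is used, and the same lines cover bounded and unbounded polyhedra.

- We show separately that, under the same hypotheses, the generating series does converge at $\mathrm e^{rc}$ for all $r>0$. So the theorem holds whether the generating function is read as a rational function or as a series.

The tools are classical. Reversing the exponent of a binomial is the device behind the Lawrence–Varchenko formula (see [3]), and is also the first step of digging. Multiplying a formal series by its denominator goes back to Brion [4] and Ishida [6]; see [3, Theor. 7]. Comparing initial forms of products is standard in Gröbner basis theory. Our contribution is the proof obtained by combining them.

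## 2 Notation and preliminaries

### 2.1 Notation and definitions

Let $\Omega(b):=\{x\in\mathbf R^n\mid Ax\le b\}$ and $X:=\Omega(b)\cap\mathbf Z^n$, and let $X^*$ be the set of optimal solutions of $\mathbf P$. As in [7], a finite optimal value is a maximum, so that $X^*\neq\emptyset$. (Reading it as a supremum changes nothing; see Proposition 4.1.)

For $x\in\mathbf Z^n$ write $z^x:=z_1^{x_1}\cdots z_n^{x_n}$, and call $c'x$ the *weight* of this monomial. Weights add under multiplication. At the point $\mathrm e^{rc}:=(\mathrm e^{rc_1},\dots,\mathrm e^{rc_n})$, a monomial of weight $w$ takes the value $\mathrm e^{rw}$. The terms of highest weight of a Laurent polynomial make up its *initial form*.

The generating series of $\mathbf P$ is the formal sum

$$F:=\sum_{x\in X}z^x.\tag{2.1}$$

Its product with a Laurent polynomial is well defined, since each coefficient of the product is a finite sum.

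### 2.2 Barvinok's formula

Barvinok's formula is built from the tangent cones at the vertices of $\Omega(b)$, so we assume throughout, as is implicit in [7], that $\Omega(b)$ has a vertex. Then $F$ converges absolutely on a nonempty open set $U\subset(\mathbf C\setminus\{0\})^n$. At the points of $U$ where no denominator vanishes, its sum is

$$f(z)=\sum_{i\in I}\epsilon_i\frac{z^{a_i}}{\prod_{k=1}^n(1-z^{b_{ik}})},\tag{2.2}$$

with $I$ finite, $\epsilon_i=\pm1$, $a_i\in\mathbf Z^n$ and $b_{ik}\in\mathbf Z^n\setminus\{0\}$; see [2, §§3–4]. This formula is the data of the theorem, and $f$ always denotes this rational function.

We use (2.2) only by clearing denominators. If $f=N/D$ for Laurent polynomials $N$ and $D$, then

$$DF=N\quad\text{coefficient by coefficient.}\tag{2.3}$$

Indeed, the two sides agree as functions on $U$, and an absolutely convergent Laurent series on a nonempty open set is determined by its sum. When $\Omega(b)$ is a polytope, (2.3) is just an identity of Laurent polynomials.

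## 3 Solving P via initial forms

Suppose that $c'b_{ik}\ne0$ for all $i,k$. For $u>1$ let

$$g(u):=\sum_{i\in I}\epsilon_i\frac{u^{c'a_i}}{\prod_{k=1}^n(1-u^{c'b_{ik}})},\tag{3.1}$$

so that $g(\mathrm e^r)=f(\mathrm e^{rc})$ for $r>0$. For $i\in I$ let

$$\Gamma_i:=\{k\mid c'b_{ik}>0\},\qquad v_i:=a_i-\sum_{k\in\Gamma_i}b_{ik},\qquad \eta_i:=\epsilon_i(-1)^{|\Gamma_i|},\tag{3.2}$$

and set

$$\rho^*:=\max_{i\in I}c'v_i,\qquad S^*:=\{i\in I\mid c'v_i=\rho^*\},\qquad \sigma:=\sum_{i\in S^*}\eta_i.\tag{3.3}$$

**Theorem 3.1** (Lasserre [7]). *Let $\Omega(b)$ have a vertex, let $f$ be as in (2.2), and let $c\in\mathbf R^n$ satisfy $c'b_{ik}\neq0$ for all $i\in I$, $k=1,\dots,n$. Suppose that $\mathbf P$ is feasible, with finite optimal value $p^*$. Then:*

(a) $\displaystyle p^*=\lim_{r\to\infty}\frac1r\ln f(\mathrm e^{rc})=\lim_{r\to\infty}\frac1r\ln g(\mathrm e^r)$.

(b) *$\rho^*\ge p^*$, with equality if and only if $\sigma\ne0$. In that case $\sigma=|X^*|$.*

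*Proof.* Let $d_{ik}:=-b_{ik}$ if $k\in\Gamma_i$, and $d_{ik}:=b_{ik}$ otherwise, so that $c'd_{ik}<0$. Put $D_i:=\prod_k(1-z^{d_{ik}})$ and $D:=\prod_iD_i$. Since $1/(1-t)=-t^{-1}/(1-t^{-1})$, formula (2.2) reads $f=\sum_i\eta_iz^{v_i}/D_i$. Hence, by (2.3),

$$DF\;=\;\sum_{i\in I}\eta_i\,z^{v_i}\prod_{j\ne i}D_j\;=:\;N,\tag{3.4}$$

and $N$ is a Laurent polynomial.

Every product of binomials $1-z^{d_{ik}}$ equals $1$ plus terms of negative weight. The two sides of (3.4) therefore give, respectively,

$$N=\sum_{x\in X^*}z^x+(\text{terms of weight}<p^*),\tag{3.5}$$

$$N=\sum_{i\in S^*}\eta_iz^{v_i}+(\text{terms of weight}<\rho^*).\tag{3.6}$$

As $N$ has finitely many terms, (3.5) shows that the nonempty set $X^*$ is finite.

(a) Let $r\to\infty$. Then $D(\mathrm e^{rc})\to1$, and $\mathrm e^{-rp^*}N(\mathrm e^{rc})\to|X^*|$ by (3.5). So $f(\mathrm e^{rc})=(|X^*|+o(1))\,\mathrm e^{rp^*}$, and we take logarithms.

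(b) By (3.5), $N$ has a term of weight $p^*$. By (3.6), it has none of weight above $\rho^*$. So $p^*\le\rho^*$. Now add up the coefficients of weight $\rho^*$ in $N$. By (3.6) the total is $\sigma$. By (3.5) it is $|X^*|>0$ if $\rho^*=p^*$, and $0$ if $\rho^*>p^*$. $\square$

The necessity of $\sigma\neq0$ is asserted in the discussion that follows the theorem in [7]. The count $\sigma=|X^*|$ is also implicit in the digging expansion [5]. Here both come from the same comparison as the bound itself.

The proof is short because all $n$ variables are kept while the denominators are cleared. The coefficients of $F$ are then $0$ or $1$, and we need not know in advance that only finitely many feasible points share a given objective value. The substitution $z=\mathrm e^{rc}$ is made only in the polynomials $N$ and $D$.

## 4 The link with the generating series

Theorem 3.1 is now proved. One may also wish to read $f(\mathrm e^{rc})$ in part (a) as the series $\sum_{x\in X}\mathrm e^{rc'x}$. This is immediate for a polytope. However, the Gomory relaxations treated in [7, §4] are programs over cones, and for such programs the series may diverge although $p^*$ is finite. An example is $\max\{x_1\mid x_1\le0,\ x_2\le0;\ x\in\mathbf Z^2\}$. The hypothesis $c'b_{ik}\ne0$ rules this out, again because of (3.4).

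**Proposition 4.1.** *Let $\Omega(b)$ have a vertex, let $c'b_{ik}\neq0$ for all $i,k$, and suppose that $c'x$ is bounded above on $X\neq\emptyset$. Then*

$$\sum_{x\in X}\mathrm e^{rc'x}=f(\mathrm e^{rc})<\infty\quad\text{for every } r>0.\tag{4.1}$$

*In particular, $c'x$ attains its supremum on $X$.*

*Proof.* The derivation of (3.4) made no use of an optimal solution, so (3.4) holds here. Let $E$ be the finite set of exponents of $N$, let $\Lambda$ be the set of nonnegative integer combinations of the $d_{ik}$, and let $\delta:=\min_{i,k}|c'b_{ik}|>0$.

If $x\in X\setminus E$, the term $z^x$ of $F$ must cancel in $N=F+(D-1)F$. So $x=y+d$, where $y\in X$ and $d$ is an exponent of $D-1$. Then $d\in\Lambda$ and $c'y\ge c'x+\delta$. Since the objective is bounded above, repeating this step leads to a point of $E$. Thus $X\subset E+\Lambda$, and

$$\sum_{x\in X}\mathrm e^{rc'x}\;\le\;\sum_{y\in E}\mathrm e^{rc'y}\;\prod_{i,k}\frac1{1-\mathrm e^{rc'd_{ik}}}\;<\;\infty.$$

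We may therefore evaluate (3.4) at $z=\mathrm e^{rc}$ and divide by $D(\mathrm e^{rc})>0$, which gives (4.1). Finally, convergence implies that for each real $t$ only finitely many $x\in X$ have $c'x\ge t$. Hence the supremum is attained. $\square$

## References

[1] A.I. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed, *Math. Oper. Res.* **19** (1994), 769–779.

[2] A.I. Barvinok, J.E. Pommersheim. An algorithmic theory of lattice points in polyhedra, in: New Perspectives in Algebraic Combinatorics, *MSRI Publications* **38** (1999), 91–147.

[3] M. Beck, C. Haase, F. Sottile. Formulas of Brion, Lawrence, and Varchenko on rational generating functions for cones, *Math. Intelligencer* **31** (2009), 9–17; arXiv:math/0506466.

[4] M. Brion. Points entiers dans les polyèdres convexes, *Ann. Sci. ENS* **21** (1988), 653–663.

[5] J.A. De Loera, D. Haws, R. Hemmecke, P. Huggins, R. Yoshida. A computational study of integer programming algorithms based on Barvinok's rational functions, *Discrete Optim.* **2** (2005), 135–144.

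[6] M.-N. Ishida. Polyhedral Laurent series and Brion's equalities, *Internat. J. Math.* **1** (1990), 251–265.

[7] J.B. Lasserre. Integer programming, Barvinok's counting algorithm and Gomory relaxations, *Oper. Res. Lett.* **32** (2004), 133–137.

[8] G. Xin, Y. Zhang, Z. Zhang. Fast evaluation of generalized Todd polynomials: applications to MacMahon's partition analysis and integer programming, arXiv:2304.13323.

[9] R. Yoshida. *Barvinok's Rational Functions: Algorithms and Applications to Optimization, Statistics, and Algebra*, Ph.D. thesis, University of California, Davis, 2004; arXiv:math/0406284.
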